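\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\B}{\mathcal{B}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\lmax}{\lambda_{\max}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{An Exact Worst-Case Stability Threshold for Linearized Heterogeneous Microgrids with Slow Power Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study droop-controlled microgrids with line dynamics, linearized at the flat operating point. Each line has its own $R/X$ ratio, and each inverter has its own droop gains and power filters. Fix the topology, the reactances and the frequency droops. Let the $R/X$ ratios and filter cut-offs vary independently in intervals, and let the voltage droops vary under a spectral bound. If the filters are slow enough, in the sense of an explicit inequality between these bounds, we prove that the microgrid is stable for all such choices if and only if the largest eigenvalue of its generalized Laplacian is below the smallest two-bus threshold. The two-bus threshold has a closed form. For the parameters considered by Gorbunov, Peng, Bialek and Vorobev, who proposed the universal threshold $0.826$ on numerical evidence, we prove that the optimal value lies between $0.825$ and $0.826$. With their filters, the value $0.825$ is valid for all $R/X\ge0.143$ and all ratios of frequency droop to voltage droop of at least $0.3$. The resulting certified regions of droop gains are convex.
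\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{roop} control lets grid-forming inverters share load without communication \cite{Pogaku}. The gains must be chosen with care, because high gains and short lines lead to growing oscillations. The electromagnetic transients of the lines take part in this instability even though they are fast, so they have to be kept in the model \cite{VorobevMOR}. A designer therefore needs a set of gains that is known to be stable with line dynamics included, preferably without precise knowledge of every cable and controller.

Gorbunov, Peng and Vorobev \cite{Clusters} solved this problem for uniform systems. If all lines have one ratio $\rho=R/X$, all inverters have one ratio $k$ of frequency droop to voltage droop, and all filters are equal, then the model splits into two-bus equivalents. There is one equivalent for each eigenvalue of the generalized Laplacian $M\B$, where $M$ holds the frequency droops and $\B$ is the reduced Laplacian of the inverse reactances.

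Gorbunov, Peng, Bialek and Vorobev \cite{Source} built stability regions on this decomposition. For non-uniform systems they proposed that the least stable uniform system is the worst case. For $\rho\in[0.4,2.5]$, $k\in[0.3,5]$ and $5$~Hz filters in a $50$~Hz grid, this gives the test $\lmax(M\B)<0.826$. Their evidence consists of random sampling and a first-order stationarity theorem \cite[Theorem~III.3]{Source}. Neither excludes a non-uniform system that is less stable.

Other work gives sufficient conditions. Local rules for droop gains were obtained from Lyapunov functions in \cite{VorobevCDC} and from a generalization of passivity in \cite{VorobevACC}. The certificates in \cite{Haberle,Niehues,Saba} admit heterogeneous devices and assume a common $R/X$ ratio. Gain and phase criteria \cite{Huang,Kastendiek} can handle unequal line impedances. Most recently, passivity multipliers have been optimized numerically \cite{Multipliers,SDP}. Several of these methods cover more detailed inverter models than ours. To our knowledge, none of them determines the exact worst case over non-uniform systems or proves the test of \cite{Source}.

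We determine this worst case for the linearized model of \cite{Source}, extended to unequal filters. The contributions are the following.
\begin{enumerate}
\item Section~\ref{sec:reduction} replaces the two-bus decomposition by a scalar reduction that needs no uniformity (Theorem~\ref{thm:reduction}). It then proves that the worst two-bus system gives the \emph{necessary and sufficient} robust stability threshold on every topology (Theorem~\ref{thm:main}). This requires filter cut-offs of at most half the nominal frequency and one of the time-scale conditions \eqref{eq:E1}, \eqref{eq:E2}. Under the weaker assumption \eqref{eq:standing} we obtain a sufficient threshold.
\item Section~\ref{sec:regions} derives convex stability regions from these thresholds. Each inverter receives a rectangle of gains, with no constraint on their ratio.
\item Section~\ref{sec:numbers} proves, for the filters of \cite{Source}, that its test holds with the constant $0.825$ for all $R/X\ge0.143$ and all $k\ge0.3$. The statement becomes false if $0.825$ is replaced by $0.826$, or $0.143$ by $0.13$. For $k\ge1.15$ and $R/X\ge0.06$, the constant can be raised to $1.15$.
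\end{enumerate}

\section{Modeling Approach}\label{sec:model}

The network is a connected graph with $v\ge1$ inverter nodes, any number of internal nodes without injection, and at most one reference node whose voltage deviation is zero. At least two nodes are not internal. Branch $e$ has reactance $X_e>0$ and resistance $R_e=\rho_eX_e$. A series $RL$ load is a branch to the reference node, and so is a tie to an infinite bus.

Let $X$ and $R$ be the diagonal matrices of branch parameters. Let $\nabla_O$ and $\nabla_I$ be the columns of the branch-node incidence matrix that belong to inverter and internal nodes. Inverter $i$ has frequency droop $m_i>0$ and voltage droop $n_i\ge0$, and we put $M=\diag(m_i)$, $N=\diag(n_i)$. Its active and reactive power filters have cut-offs $a_i\omega_0$ and $b_i\omega_0$, where $\omega_0$ is the nominal frequency.

We measure time in units of $1/\omega_0$. The electromagnetic model, linearized at the flat point (unit voltages, zero angles, steady currents neglected), is
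\begin{subequations}\label{eq:model}
\begin{align}
\dot\theta&=\omega,\\
\dot\omega&=-\diag(a_i)(\omega+M\nabla_O^T\mathcal I_d),\\
\dot V&=-\diag(b_i)(V-N\nabla_O^T\mathcal I_q),\\
X\dot{\mathcal I}_d&=\nabla_OV+\nabla_IV_I-R\mathcal I_d+X\mathcal I_q,\\
X\dot{\mathcal I}_q&=\nabla_O\theta+\nabla_I\theta_I-R\mathcal I_q-X\mathcal I_d,\\
0&=\nabla_I^T\mathcal I_d=\nabla_I^T\mathcal I_q .
\end{align}
\end{subequations}
Here $\mathcal I_d,\mathcal I_q$ are the branch currents, and $V_I,\theta_I$ belong to the internal nodes. For $a_i=b_i=1/(\omega_0\tau)$ this is the model \cite[Eq.~(2)]{Source}.

\subsection{The state-space model with non-uniform $R/X$}

We eliminate the internal nodes by restricting the currents to $\ker\nabla_I^T$, as in \cite{Singh}. Let the columns of $W$ be a real basis of this kernel with $W^TXW=\mathbf 1$, the identity matrix. Put $\mathcal I_d=Wx$, $\mathcal I_q=Wy$, $E=W^T\nabla_O$ and $\PP=W^TRW$. Since $\ker W^T$ is the range of $\nabla_I$, the model is equivalent to
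\begin{equation}\label{eq:ss}
\begin{aligned}
\dot\theta&=\omega,\qquad \dot\omega=-\diag(a_i)(\omega+ME^Tx),\\
\dot V&=-\diag(b_i)(V-NE^Ty),\\
\dot x&=EV-\PP x+y,\qquad \dot y=E\theta-\PP y-x .
\end{aligned}
\end{equation}
The matrix $\PP$ is symmetric, with eigenvalues between $\min\rho_e$ and $\max\rho_e$.

Write $L_{\alpha\beta}=\nabla_\alpha^TX^{-1}\nabla_\beta$ for $\alpha,\beta\in\{O,I\}$, and define
\[
\B=L_{OO}-L_{OI}L_{II}^{-1}L_{IO}.
\]
Without loads, $M\B$ is the generalized Laplacian of \cite{Source}. Loads, if present, enter $\B$ as shunts.

\begin{lemma}\label{lem:zero}
We have $E^TE=\B$. If zero is an eigenvalue of \eqref{eq:ss}, then it is simple, and its eigenvector is a common shift of all angles.
\end{lemma}

The proof is in Appendix~\ref{app:zero}. We call the microgrid \emph{stable} if every nonzero eigenvalue of \eqref{eq:ss} has negative real part. By the lemma, this means exponential stability up to a common angle shift.

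\subsection{Admissible parameters}

Fix positive finite bounds $\rho_-\le\rho_+$, $a_-\le a_+$, $b_-\le b_+$, and a number $\nu_+\ge0$. A microgrid is \emph{admissible} if, for all branches $e$ and inverters $i$,
\begin{equation}\label{eq:adm}
\begin{gathered}
\rho_e\in[\rho_-,\rho_+],\quad a_i\in[a_-,a_+],\quad b_i\in[b_-,b_+],\\
\lmax(N\B)\le\nu_+ .
\end{gathered}
\end{equation}
Throughout, we assume
\begin{equation}\label{eq:standing}
\epsilon:=\max(a_+,b_+)\le\tfrac12,\qquad b_+\nu_+<2\rho_- .
\end{equation}
A bound of the second kind is unavoidable, as shown at the end of Section~\ref{sec:reduction}.

\section{Reduction to Two-Bus Equivalents}\label{sec:reduction}

In a non-uniform system, the matrices $\PP$, $EME^T$ and $ENE^T$ need not commute, so they cannot be diagonalized together. We show that an unstable eigenvalue still solves a scalar equation. We then compare that equation with two-bus systems.

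\subsection{The two-bus threshold}

Consider one inverter connected to an infinite bus, with $\mu=m/X$, $\nu=n/X$, ratio $\rho$ and cut-offs $a,b\in(0,\frac12]$. Assume $b\nu<2\rho$ and put $\gamma=b(1+\nu)$. The characteristic polynomial of \eqref{eq:ss} is
\begin{equation}\label{eq:chi}
\begin{split}
\chi(s)={}&s(s+a)\big[(s+b)(s+\rho)^2+s+\gamma\big]\\
&+\mu a(s+\gamma).
\end{split}
\end{equation}
It equals $s(s+a)(s+\gamma)G(s)$, where
\begin{equation}\label{eq:G}
G(s)=1+\frac{\mu a}{s(s+a)}+(s+b)F(s)
\end{equation}
and $F$ is
\[
F_{\rho,\gamma}(s)=\frac{(s+\rho)^2}{s+\gamma}=s+2\rho-\gamma+\frac{(\rho-\gamma)^2}{s+\gamma}.
\]
We will need \eqref{eq:G} for all finite sums of the form
\begin{equation}\label{eq:class}
\begin{gathered}
F(s)=s+f+\sum_l\frac{c_l}{s+\gamma_l},\\
f>-b,\qquad c_l\ge0,\qquad\gamma_l\ge b .
\end{gathered}
\end{equation}
For $w>0$ and $\xi=w^2$, define real functions $U,J,h$ by
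\[
(jw+b)F(jw)=U(\xi)+jwJ(\xi),\quad h(\xi)=1-\frac{\im F(jw)}{w}.
\]
Direct calculation gives
\begin{subequations}\label{eq:UJh}
\begin{align}
J&=b+f+\sum_lc_l\frac{\gamma_l-b}{\gamma_l^2+\xi},\qquad h=\sum_l\frac{c_l}{\gamma_l^2+\xi},\label{eq:Jh}\\
U&=bf-\xi+\sum_lc_l\frac{b\gamma_l+\xi}{\gamma_l^2+\xi}\label{eq:U}\\
&=bJ+(\xi+b^2)(h-1).\label{eq:Uh}
\end{align}
\end{subequations}
The function $\xi J(\xi)$ increases strictly from $0$ to $\infty$. Hence so does
\[
\Phi(\xi)=\xi(\xi+a^2)J(\xi)/a^2 .
\]

For $F_{\rho,\gamma}$, with $f=2\rho-\gamma$ and $c=(\rho-\gamma)^2$, the product $(\gamma^2+\xi)[\xi J-a(1+U)]$ is the quadratic
\begin{equation}\label{eq:quad}
\begin{split}
&(a+b+f)\,\xi(\xi+\gamma^2)-a\gamma(\gamma+b\rho^2)\\
&\qquad+\big[c(\gamma-a-b)-a(1+bf)\big]\xi .
\end{split}
\end{equation}
Its leading coefficient is positive and its constant term is negative, so it has exactly one positive root $\xi_{cr}$. We define $\mu_{cr}=\Phi(\xi_{cr})$, that is,
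\begin{equation}\label{eq:mucr}
\mu_{cr}(\rho,\nu,a,b)=\frac{\xi_{cr}(\xi_{cr}+a^2)}{a^2}\Big[b+f+\frac{c(\gamma-b)}{\gamma^2+\xi_{cr}}\Big].
\end{equation}

For $F=s+f$, the value $J=b+f$ is constant. Put $q=1+b(J-b)>0$. Then $\xi J-a(1+U)=(J+a)\xi-aq$, and the value of $\Phi$ at the root is
\begin{equation}\label{eq:mu0}
\mu_0(J,a,b)=\frac{Jq\,(q+aJ+a^2)}{(J+a)^2}.
\end{equation}
Since $F_{\rho,\rho}=s+\rho$, we have $\mu_{cr}=\mu_0(b+\rho,a,b)$ when $\gamma=\rho$.

The next lemma is an argument of Nyquist type.

\begin{lemma}\label{lem:scalar}
Let $F$ have the form \eqref{eq:class}, and let $\mu\ge0$.
\begin{enumerate}
\item[(a)] If $G$ has a zero $s\ne0$ with $\re s\ge0$, then some $\xi>0$ satisfies
\begin{equation}\label{eq:fail}
\Phi(\xi)=\mu,\qquad a\big(1+U(\xi)\big)\le\xi J(\xi).
\end{equation}
\item[(b)] If \eqref{eq:fail} holds for $F=F_{\rho,\gamma}$, then $\mu\ge\mu_{cr}$. If it holds for $F=s+f$, then $\mu\ge\mu_0(b+f,a,b)$.
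\item[(c)] For $\mu>0$, the two-bus system is stable if and only if $\mu<\mu_{cr}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) On the imaginary axis,
\begin{equation}\label{eq:Gjw}
G(jw)=1+U-\frac{\mu a}{\xi+a^2}+j\,\frac{a^2(\Phi-\mu)}{w(\xi+a^2)} .
\end{equation}
Suppose that no $\xi$ satisfies \eqref{eq:fail}. We show that, for small $\delta>0$, $G$ takes no value in $(-\infty,0]$ on the boundary of the region $\delta\le|s|\le1/\delta$, $0\le\arg s\le\pi/2$.
\begin{itemize}
\item On the imaginary side, $G$ is real only where $\Phi=\mu$. There $G=1+U-\xi J/a>0$.
\item On the real side, $G>1+(s+b)(s-b)>0$.
\item On the small arc, $G=(\mu/s)(1+O(\delta))$ if $\mu>0$. If $\mu=0$, then $G$ is close to $1+bF(0)>0$.
\item On the large arc, $G=s^2+(b+f)s+\Theta(s)$, where $\Theta$ is a convergent power series in $1/s$ with real coefficients. Thus $|\im\Theta|\le C\delta^2\im s$ for a constant $C$. It follows that $\im G\ge(b+f-C\delta^2)\im s>0$ off the real axis.
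\end{itemize}
By the argument principle, $G$ has no zero in the region. Letting $\delta\to0$ and using conjugate symmetry contradicts the hypothesis.

(b) In both cases, the inequality in \eqref{eq:fail} says that $\xi$ is at least the positive root found above. The claim follows because $\Phi$ is increasing.

(c) We have $\chi(0)>0$, so (a) and (b) give stability for $\mu<\mu_{cr}$. By \eqref{eq:Gjw}, the monic polynomial $\chi$ has an imaginary root exactly when $\mu=\mu_{cr}$. As $\mu\to\infty$, four of its roots are asymptotic to those of $s^4+\mu a$, two of which have positive real part. By continuity, $\chi$ has roots with positive real part for every $\mu>\mu_{cr}$.
\end{proof}

\subsection{A scalar equation for a non-uniform system}

We use the classical device of testing an eigenvalue problem against its own eigenvector \cite{LiRodman}. Before that, a rank-one construction of a kind common in robust control replaces the unequal filters by equal ones. A scalar added to a matrix stands for a multiple of $\mathbf 1$.

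\begin{theorem}\label{thm:reduction}
Assume \eqref{eq:standing}. Let $s_0\ne0$, $\re s_0\ge0$, be an eigenvalue of an admissible microgrid. Then there are $a\in[a_-,a_+]$, $b\in[b_-,b_+]$, $\mu\in[0,\lmax(M\B)]$, a unit vector $x$ and a Hermitian matrix $\Gamma$ with
\[
b\preceq\Gamma\preceq\gamma_+:=b(1+\nu_+),
\]
such that $G(s_0)=0$ for
\begin{equation}\label{eq:Fx}
F(s)=x^*(s+\PP)(s+\Gamma)^{-1}(s+\PP)x .
\end{equation}
This function has the form \eqref{eq:class}, with $\gamma_l\le\gamma_+$ and
\begin{equation}\label{eq:bounds}
f\ge2\rho_--\gamma_+,\qquad\Big(\sum_lc_l\Big)^{1/2}\ge\rho_--\gamma_+ .
\end{equation}
\end{theorem}

\begin{proof}
Let $(\theta,\omega,V,x,y)$ be an eigenvector. Its first three components are linear functions of $(x,y)$, so $(x,y)\ne0$. Put $S=EN^{1/2}$ and $S'=EM^{1/2}$. Eliminating $\theta,\omega,V$ gives
\begin{subequations}\label{eq:eig}
\begin{align}
(s_0+\PP)x&=y+S\diag\Big(\frac{b_i}{s_0+b_i}\Big)S^Ty,\\
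(s_0+\PP)y&=-x-\frac1{s_0}S'\diag\Big(\frac{a_i}{s_0+a_i}\Big)S'^Tx .
\end{align}
\end{subequations}
Let $u=\diag(b_i/(s_0+b_i))S^Ty$. If $u=0$, take $B=0$ and $b=b_-$. Otherwise define
\[
\frac1b=\sum_i\frac{|u_i|^2}{\|u\|^2}\,\frac1{b_i},\qquad B=\frac{Suu^*S^T}{\|u\|^2}.
\]
Then $b\in[b_-,b_+]$. By Lemma~\ref{lem:zero}, $0\preceq B\preceq\|S\|^2=\lmax(N\B)\le\nu_+$. Moreover,
\[
u^*S^Ty=\sum_i\Big(1+\frac{s_0}{b_i}\Big)|u_i|^2=\Big(1+\frac{s_0}b\Big)\|u\|^2,
\]
so $Su=\frac b{s_0+b}By$. The same construction for $S'$ and $x$ gives $a\in[a_-,a_+]$ and a Hermitian matrix $A$ with $0\preceq A\preceq\lmax(M\B)$. With $\Gamma=b(\mathbf 1+B)$, the equations become
\begin{gather*}
y=(s_0+b)(s_0+\Gamma)^{-1}(s_0+\PP)x,\\
x+\frac a{s_0(s_0+a)}Ax+(s_0+\PP)y=0 .
\end{gather*}
The first shows that $x\ne0$, so we may normalize $\|x\|=1$. Multiplying the second by $x^*$ gives $G(s_0)=0$ with $\mu=x^*Ax$.

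Now keep $x$ and $\Gamma$ fixed and let $s$ vary. With $D=\PP-\Gamma$,
\[
(s+\PP)(s+\Gamma)^{-1}(s+\PP)=s+2\PP-\Gamma+D(s+\Gamma)^{-1}D .
\]
Expand $Dx$ in an orthonormal eigenbasis of $\Gamma$. This gives the form \eqref{eq:class}, where the $\gamma_l$ are the eigenvalues of $\Gamma$, $f=x^*(2\PP-\Gamma)x$ and $\sum c_l=\|Dx\|^2$. The bounds \eqref{eq:bounds} follow, the second from $\|Dx\|\ge x^*Dx$. Finally, $f+b\ge2\rho_--b\nu_+>0$.
\end{proof}

The next lemma compares \eqref{eq:Fx} with two-bus systems at one frequency. For fixed $\xi>0$, the values of $h$ and $J$ for $F_{\rho,\gamma}$ are
\[
h_{\rho,\gamma}=\frac{(\rho-\gamma)^2}{\gamma^2+\xi},\qquad J_{\rho,\gamma}=b+2\rho-\gamma+(\gamma-b)h_{\rho,\gamma}.
\]

\begin{lemma}\label{lem:dom}
Let $F$ be as in Theorem~\ref{thm:reduction}, and let $J,h$ be its values at some $\xi>0$. Put $\varrho(\gamma)=\gamma+\sqrt{h(\gamma^2+\xi)}$, so that $h_{\varrho(\gamma),\gamma}=h$.
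\begin{enumerate}
\item[(a)] $J\le J_{\varrho(\gamma_+),\gamma_+}$.
\item[(b)] If $J\ge2b$, then some $(\rho_1,\gamma_1)\in[\rho_-,\rho_+]\times[b,\gamma_+]$ satisfies $\rho_1\ge\gamma_1$, $J_{\rho_1,\gamma_1}\ge J$ and $h_{\rho_1,\gamma_1}\le h$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:dom}.

\subsection{The worst case over all admissible systems}

Define the smallest two-bus threshold
\begin{equation}\label{eq:mustar}
\mu^*=\min\mu_{cr}(\rho,\nu,a,b),
\end{equation}
where $\rho\in[\rho_-,\rho_+]$, $\nu\in[0,\nu_+]$, $a\in[a_-,a_+]$ and $b\in[b_-,b_+]$. The minimum exists and is positive by continuity. We also need
\[
\mu^\circ=\inf\mu_0(J,a,b)>0,
\]
taken over the same $a,b$ and over
\begin{equation}\label{eq:Jrange}
2\rho_--b\nu_+\le J<\max(b+\rho_-,\,2a,\,2b).
\end{equation}
The infimum of the empty set is $+\infty$. Neither constant depends on the topology or on the number of inverters.

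\begin{theorem}\label{thm:main}
Assume \eqref{eq:standing}, and fix any graph, reactances and frequency droops.
\begin{enumerate}
\item[(i)] If $\lmax(M\B)<\min(\mu^*,\mu^\circ)$, the microgrid is stable for every admissible choice of resistances, voltage droops and filters.
\item[(ii)] If $\lmax(M\B)\ge\mu^*$, it is not stable for some admissible choice.
\item[(iii)] Suppose that at least one of the conditions
\begin{gather}
\rho_-\ge\epsilon(1+\nu_+),\label{eq:E1}\\
\epsilon\le\tfrac15\quad\text{and}\quad\epsilon\Big(1+\frac{\nu_+}2\Big)\le\rho_-\le\frac1{6\epsilon}\label{eq:E2}
\end{gather}
holds. Then $\mu^\circ\ge\mu^*$. Hence the microgrid is stable for every admissible choice if and only if
\[
\lmax(M\B)<\mu^* .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Suppose that an admissible microgrid is not stable. Theorem~\ref{thm:reduction} and Lemma~\ref{lem:scalar}(a) give $a,b,F,\xi$ and $\mu\le\lmax(M\B)$ for which \eqref{eq:fail} holds. Write $U,J,h$ for the values at this $\xi$. We must show that $\mu\ge\min(\mu^*,\mu^\circ)$.

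Identity \eqref{eq:Uh} gives a \emph{comparison rule}: if another function of the form \eqref{eq:class} has the same $J$ and no larger $h$ at $\xi$, then it also satisfies \eqref{eq:fail}.

\emph{Step 1: small $J$.} By \eqref{eq:Jh} and \eqref{eq:bounds}, $J\ge b+f\ge2\rho_--b\nu_+$. The function $s+J-b$ has $h=0$, so the comparison rule and Lemma~\ref{lem:scalar}(b) give
\begin{equation}\label{eq:ideal}
\mu\ge\mu_0(J,a,b).
\end{equation}
If $J$ satisfies \eqref{eq:Jrange}, then $\mu\ge\mu^\circ$. From now on, assume $J\ge\max(b+\rho_-,2a,2b)$.

\emph{Step 2: a path of two-bus systems.} Take $(\rho_1,\gamma_1)$ from Lemma~\ref{lem:dom}(b), and put $\rho_0=\max(\rho_-,b)\le\rho_1$. First keep $\rho=\rho_1$ and raise $\gamma$ from $\gamma_1$ to $\min(\rho_1,\gamma_+)$. Then lower $\rho$ to $\rho_0$ while keeping $\gamma=\min(\rho,\gamma_+)$.

This path stays in $[\rho_-,\rho_+]\times[b,\gamma_+]$ and has $\rho\ge\gamma$. Along it $h_{\rho,\gamma}$ does not increase, so $h_{\rho,\gamma}\le h$. At the start, $J_{\rho,\gamma}\ge J$. If $J_{\rho,\gamma}\le J$ at the end, then equality holds somewhere on the path. At that point the comparison rule and Lemma~\ref{lem:scalar}(b) give $\mu\ge\mu_{cr}\ge\mu^*$.

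This always happens if $\rho_-\le\gamma_+$. In that case the end point is $(\rho_0,\rho_0)$, and $J_{\rho_0,\rho_0}=b+\rho_0\le J$.

\emph{Step 3: the remaining case.} Now $\rho_->\gamma_+$ and $J_{\rho_-,\gamma_+}>J$. Let $\hat U$ and $\hat\Phi$ be the functions that belong to $F_{\rho_-,\gamma_+}$, and set
\[
\Psi(\eta)=1+\hat U(\eta)-\frac{\mu a}{\eta+a^2}.
\]
The ratio $(b\gamma+\xi)/(\gamma^2+\xi)$ decreases in $\gamma$ for $\gamma\ge b$. Therefore \eqref{eq:U} and \eqref{eq:bounds} give $U\ge\hat U(\xi)$. With \eqref{eq:fail}, this yields $\Psi(\xi)\le0$.

Next we claim that
\begin{equation}\label{eq:slope}
\frac{\mu a}{\xi+a^2}=\frac{\xi J}a\ge\xi+a^2 .
\end{equation}
For $\xi\ge a^2$ this follows from $J\ge2a$. For $\xi<a^2$, we use \eqref{eq:fail}, $f\ge2\rho_--\gamma_+>0$ and $a\le\frac12$ to get $\xi J/a\ge1+U\ge1-\xi\ge\xi+a^2$.

By \eqref{eq:U}, $\hat U'\ge-1$. Hence \eqref{eq:slope} implies $\Psi'\ge0$ on $(0,\xi]$. Since $\hat\Phi(\xi)>\mu$, there is $\hat\xi<\xi$ with $\hat\Phi(\hat\xi)=\mu$, and $\Psi(\hat\xi)\le\Psi(\xi)\le0$. These two relations are \eqref{eq:fail} for $F_{\rho_-,\gamma_+}$ at $\hat\xi$. Lemma~\ref{lem:scalar}(b) gives $\mu\ge\mu^*$.

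(ii) This direction uses the uniform decomposition of \cite{Clusters}. Let $(\rho,\nu,a,b)$ attain \eqref{eq:mustar}, and put $\mu=\lmax(M\B)$. Choose $\rho_e=\rho$, $a_i=a$, $b_i=b$ and $N=(\nu/\mu)M$. By Lemma~\ref{lem:scalar}(c), $\chi$ has a root $s_0\ne0$ with $\re s_0\ge0$. Take $x\ne0$ with $EME^Tx=\mu x$, and let $y=(s_0+b)(s_0+\rho)x/(s_0+\gamma)$. This pair solves \eqref{eq:eig}, so $s_0$ is an eigenvalue of \eqref{eq:ss}.

(iii) Under \eqref{eq:E1}, we have $2\rho_--b\nu_+\ge\rho_-+\epsilon\ge2\epsilon$. The range \eqref{eq:Jrange} is then empty, and $\mu^\circ=\infty$.

Under \eqref{eq:E2}, let $J$ satisfy \eqref{eq:Jrange}. Then $2\epsilon\le2\rho_--b\nu_+\le J<b+\rho_-$, and so $b\le\rho_-<b(1+\nu_+)$. The two-bus system with $\rho=\gamma=\rho_-$ thus occurs in \eqref{eq:mustar}, which gives $\mu_0(b+\rho_-,a,b)\ge\mu^*$. It remains to show that $\mu_0$ decreases in $J$ on $[2\epsilon,\epsilon+1/(6\epsilon)]$. There $q\ge1$, so
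\begin{align*}
\frac{\partial\log\mu_0}{\partial J}&=\frac1J-\frac2{J+a}+\frac bq+\frac{a+b}{q+aJ+a^2}\\
&\le-\frac{J-\epsilon-3\epsilon J(J+\epsilon)}{J(J+\epsilon)} .
\end{align*}
The last numerator is concave in $J$. Its values at the two ends are
\[
\epsilon(1-18\epsilon^2)\quad\text{and}\quad\frac{2-(1+6\epsilon^2)(1+12\epsilon^2)}{12\epsilon},
\]
and both are positive for $\epsilon\le\frac15$.
\end{proof}

For a common filter time constant $\tau$, condition \eqref{eq:E1} requires every branch to have a decay rate $R_e/L_e$ of at least $(1+\nu_+)/\tau$. For the values $\epsilon=0.1$ and $\rho_-=0.4$ of \cite{Source}, it allows $\nu_+\le3$, and \eqref{eq:E2} allows $\nu_+\le6$. The systems certified in \cite{Source} have $\lmax(N\B)\le0.826/0.3<2.76$.

Some bound on $\nu_+$ is needed. By the Hurwitz criterion, the cubic in brackets in \eqref{eq:chi} has roots with positive real part when $b\nu>2\rho[1+(\rho+b)^2]$. The two-bus system is then unstable for all small $\mu>0$. So no positive threshold exists once $b_+\nu_+$ exceeds $2\rho_-$ by more than the factor $1+(\rho_-+b_+)^2$.

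\section{Stability Regions for the Droop Gains}\label{sec:regions}

Loads can have large $R/X$ ratios, so it is useful to have a test that does not involve $\rho_+$. The following one also removes the minimization over $\nu$.

\begin{corollary}\label{cor:free}
Assume \eqref{eq:standing}. Let $\mu_+>0$ satisfy, for all $a\in[a_-,a_+]$ and $b\in[b_-,b_+]$,
\begin{align*}
\mu_+&<\mu_{cr}(\rho,\nu_+,a,b)&&\text{for }\rho\ge b(1+\nu_+),\\
\mu_+&<\mu_0(J,a,b)&&\text{for }2\rho_--b\nu_+\le J\le b(2+\nu_+).
\end{align*}
Then, for any $\rho_+$, every admissible microgrid with $\lmax(M\B)\le\mu_+$ is stable.
\end{corollary}

\begin{proof}
Suppose not, and take $a,b,\xi,J,h$ and $\mu\le\mu_+$ as in the proof of Theorem~\ref{thm:main}(i). If $J\le b+\gamma_+$, then \eqref{eq:ideal} contradicts the second hypothesis. Otherwise $J_{\gamma_+,\gamma_+}<J\le J_{\varrho(\gamma_+),\gamma_+}$ by Lemma~\ref{lem:dom}(a). Some $\rho\in[\gamma_+,\varrho(\gamma_+)]$ then has $J_{\rho,\gamma_+}=J$ and $h_{\rho,\gamma_+}\le h$. The comparison rule and Lemma~\ref{lem:scalar}(b) contradict the first hypothesis.
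\end{proof}

Now fix a network whose $R/X$ ratios and filters obey \eqref{eq:adm}. Let $\mu_+$ satisfy either $\mu_+<\min(\mu^*,\mu^\circ)$ or the hypotheses of Corollary~\ref{cor:free}. All gains with
\begin{equation}\label{eq:LMI}
\B^{1/2}M\B^{1/2}\preceq\mu_+,\qquad\B^{1/2}N\B^{1/2}\preceq\nu_+
\end{equation}
give a stable microgrid. These are linear matrix inequalities, so the certified set is convex.

To give each inverter its own region, we use the normalization $C_r=\diag(1/\B_{ii})\B$ from \cite{Source}. The left-hand sides in \eqref{eq:LMI} are monotone in the gains. Hence \eqref{eq:LMI} holds whenever every inverter chooses its gains from the rectangle
\begin{equation}\label{eq:rect}
0<m_i\le\frac{\mu_+}{\lmax(C_r)\B_{ii}},\quad0\le n_i\le\frac{\nu_+}{\lmax(C_r)\B_{ii}} .
\end{equation}
For $\nu_+=\mu_+/0.3$, this rectangle contains the triangle $m_i/5\le n_i\le m_i/0.3$ of \cite{Source} with the same bound on $m_i$. Its area is larger by the factor $100/47$, so the volume for $v$ inverters is larger by $(100/47)^v$.

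\section{Numerical Values of the Threshold}\label{sec:numbers}

We now take the filters of \cite{Source}, for which $\omega_0\tau=10$. The calculations below use exact arithmetic and no sampling.

\begin{corollary}\label{cor:numbers}
Let $a_i=b_i=0.1$ for all $i$. The microgrid \eqref{eq:model} is stable, on any topology, if either of the following holds:
\begin{enumerate}
\item[(a)] $\lmax(M\B)\le0.825$, $\lmax(N\B)\le2.75$ and all $\rho_e\ge0.143$;
\item[(b)] $\lmax(M\B)\le1.15$, $\lmax(N\B)\le1$ and all $\rho_e\ge0.06$.
\end{enumerate}
Statement (a) is false with $0.826$ in place of $0.825$, and also with $0.13$ in place of $0.143$. Statement (b) is false with $1.16$ in place of $1.15$.
\end{corollary}

\begin{proof}
Assumption \eqref{eq:standing} holds in both cases. We check the two hypotheses of Corollary~\ref{cor:free}.

By \eqref{eq:mu0}, $\mu_0\ge0.99J/(J+0.1)^2$. This bound first increases and then decreases, so its minimum on an interval is at an end point. On $[0.011,0.475]$, the interval for (a), it exceeds $0.88$. On $[0.02,0.3]$, the interval for (b), it exceeds $1.37$. The second hypothesis follows.

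For the first, Lemma~\ref{lem:scalar}(c) requires $\chi$ to be Hurwitz at $(\mu,\nu)=(\mu_+,\nu_+)$ for all $r=10\rho\ge1+\nu_+$. With $z=10s$, we have $10^5\chi=z^5+\alpha_1z^4+\dots+\alpha_5$, where
\begin{gather*}
\alpha_1=2r+2,\qquad\alpha_2=r^2+4r+101,\\
\alpha_3=2r^2+2r+100(2+\nu),\\
\alpha_4=r^2+100(1+\nu)+1000\mu,\qquad\alpha_5=1000\mu(1+\nu).
\end{gather*}
By the Li\'enard--Chipart criterion \cite[Ch.~XV]{Gantmacher}, a monic quintic with positive coefficients is Hurwitz if and only if $\Delta_2=\alpha_1\alpha_2-\alpha_3$ and
\[
\Delta_4=\Delta_2(\alpha_3\alpha_4-\alpha_2\alpha_5)-(\alpha_1\alpha_4-\alpha_5)^2
\]
are positive. In both cases, $\Delta_2=2r^3+8r^2+208r+2-100\nu$ is positive for $r\ge2$.

In case (a), put $t=r-13$. Expansion gives
\begin{align*}
\Delta_4&=Q(r)t^2-2396376.5\,t+4469156.4375,\\
Q(r)&=4r^5+120r^4+2430.5r^3+11479r^2\\
&\quad+270091r-629641.25 .
\end{align*}
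For $3\le r\le13$ we have $Q>0$ and $t\le0$, so $\Delta_4>0$. For $r\ge13$ we have $Q>2.8\cdot10^6$, so $\Delta_4>10^6(2.8t^2-2.4t+4.4)>0$.

In case (b), put $t=r-7$. Then
\begin{align*}
\Delta_4&=Q(r)t^2-3417696\,t+3415712,\\
Q(r)&=4r^5+72r^4+2636r^3+15392r^2\\
&\quad+512728r-906616 .
\end{align*}
For $2\le r\le7$ we again have $Q>0$ and $t\le0$. For $r\ge7$ we have $Q>2.6\cdot10^6$, so $\Delta_4>10^6(2.6t^2-3.5t+3.4)>0$.

The three negative statements follow from the two-bus systems in Table~\ref{tab:neg}.
\end{proof}

\begin{table}[t]
\centering
\caption{Two-Bus Systems That Are Not Stable ($a=b=0.1$)}
\label{tab:neg}
\begin{tabular}{|c|c|c|c|}
\hline
$\mu$&$\nu$&$\rho$&$\Delta_4$\\\hline
$0.826$&$2.75$&$1.3$&$-253711.25$\\
$0.825$&$2.75$&$0.13$&less than $-2\cdot10^6$\\
$1.16$&$1$&$0.7$&$-863248$\\\hline
\end{tabular}
\end{table}

If $n_i\le m_i/0.3$ for all $i$, then $\lmax(M\B)\le0.825$ implies $\lmax(N\B)\le2.75$. Part (a) therefore proves the test of \cite{Source} with the constant $0.825$, and it needs no upper bound on $R/X$ or on $m_i/n_i$. The first system in Table~\ref{tab:neg} lies in the parameter range of \cite{Source}. So the value $0.826$ reported there is the optimal constant rounded up.

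Part (b) shows the benefit of bounding the two gains separately. If $n_i\le m_i/1.15$ for all $i$, the certified frequency droops are $39\%$ higher than those of \cite{Source}.

\subsection{Computational cost}

The constant $\mu^*$ is the minimum of the explicit function \eqref{eq:mucr} over four scalars, or over two if the filters are known and equal across the inverters. It is computed once for given parameter bounds. Each network then needs the Kron reduction of its reactances and the single eigenvalue $\lmax(C_r)$ in \eqref{eq:rect}, which is the same work as in \cite{Source}.

\section{Conclusion}

We considered the electromagnetic microgrid model linearized at the flat point. Under \eqref{eq:standing} and either \eqref{eq:E1} or \eqref{eq:E2}, no combination of unequal $R/X$ ratios, droop ratios and filters lowers the stability threshold below that of the worst two-bus system. This gives an exact robust stability test on every topology. For the filters of \cite{Source}, the universal constant proposed there lies between $0.825$ and $0.826$.

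When \eqref{eq:standing} holds but both time-scale conditions fail, Theorem~\ref{thm:main} places the threshold between $\min(\mu^*,\mu^\circ)$ and $\mu^*$. We have not determined whether it always equals $\mu^*$. Inner control loops and operating points with substantial power flow are outside the model.

\appendices

\section{Internal Nodes and the Zero Eigenvalue}\label{app:zero}

\begin{proof}[Proof of Lemma~\ref{lem:zero}]
The graph is connected and has a node that is not internal, so $\nabla_I$ has full column rank. The columns of $X^{1/2}W$ are an orthonormal basis of the orthogonal complement of the range of $X^{-1/2}\nabla_I$. Therefore
\[
WW^T=X^{-1}-X^{-1}\nabla_IL_{II}^{-1}\nabla_I^TX^{-1},
\]
and $E^TE=\nabla_O^TWW^T\nabla_O=\B$.

A real equilibrium of \eqref{eq:ss} satisfies $\omega=0$, $E^Tx=0$, $V=NE^Ty$ and
\[
\PP x=y+ENE^Ty,\qquad\PP y+x=E\theta .
\]
Multiply the second equation by $x^T$ and insert the first. This gives
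\[
\|x\|^2+\|y\|^2+y^TENE^Ty=0 .
\]
Thus $x=y=0$, $V=0$ and $E\theta=0$. The last equation says that $\nabla_O\theta+\nabla_I\theta_I=0$ for some $\theta_I$. By connectedness all angles are equal, and they vanish if there is a reference node.

A generalized eigenvector above such a $\theta\ne0$ would have frequency component $\theta$. Its current component $x'$ would satisfy $\theta+ME^Tx'=0$. Then $\theta^TM^{-1}\theta=-(E\theta)^Tx'=0$, which is impossible.
\end{proof}

\section{Comparison at One Frequency}\label{app:dom}

\begin{proof}[Proof of Lemma~\ref{lem:dom}]
Put $s=j\sqrt\xi$. Write the nonzero vector $(s+\Gamma)^{-1}(s+\PP)x$ as $\ell e$, with $\ell>0$ and $\|e\|=1$. Define
\[
\gamma'=e^*\Gamma e,\qquad p=x^*\PP e,\qquad\kappa=x^*e .
\]
Then $\gamma'\in[b,\gamma_+]$, $|p|\le\rho_+$ and $t:=|\kappa|\le1$.

We have $F(s)=\ell(p+s\kappa)$. Multiplying $\ell(s+\Gamma)e=(s+\PP)x$ by $e^*$ gives $\ell(s+\gamma')=\bar p+s\bar\kappa$. Hence
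\begin{equation}\label{eq:onepole}
F(s)=\frac{(p+s\kappa)(\bar p+s\bar\kappa)}{s+\gamma'}=\frac{(s+\rho')^2+\sigma}{s+\gamma'},
\end{equation}
where $\rho'=\re(p\bar\kappa)$ and $\sigma=|p|^2-\rho'^2+\xi(1-t^2)\ge0$. The numbers $h$ and $J$ depend only on the value $F(s)$, so
\[
h=\frac{(\rho'-\gamma')^2+\sigma}{\gamma'^2+\xi},\qquad J=b+2\rho'-\gamma'+(\gamma'-b)h .
\]
It follows that $\rho'\le\varrho(\gamma')$ and $J\le J_{\varrho(\gamma'),\gamma'}$. Both $\varrho(\gamma)$ and
\[
J_{\varrho(\gamma),\gamma}=b+\gamma+2\sqrt{h(\gamma^2+\xi)}+(\gamma-b)h
\]
increase with $\gamma$. This proves (a).

For (b), the first expression in \eqref{eq:onepole} gives
\[
(\gamma'^2+\xi)J=2\rho'(b\gamma'+\xi)+(\gamma'-b)(|p|^2-\xi t^2).
\]
Using $\rho'\le\rho_+t\le\rho_+$ and $|p|\le\rho_+$, we obtain
\begin{equation}\label{eq:upper}
\begin{split}
(\gamma'^2+\xi)J\le{}&2b\gamma'\rho_++(\gamma'-b)\rho_+^2\\
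&+\xi\big[2\rho_+t-(\gamma'-b)t^2\big].
\end{split}
\end{equation}
There are three cases.

\emph{Case 1: $\varrho(\gamma')\le\rho_+$.} Let $\gamma_1$ be the largest $\gamma\in[\gamma',\gamma_+]$ with $\varrho(\gamma)\le\rho_+$, and put $\rho_1=\varrho(\gamma_1)\ge\gamma_1$. Then $h_{\rho_1,\gamma_1}=h$ and $J_{\rho_1,\gamma_1}\ge J$. It remains to check that $\rho_1\ge\rho_-$. Either $\rho_1=\rho_+$ or $\gamma_1=\gamma_+$. In the latter case, \eqref{eq:Jh} and \eqref{eq:bounds} give $\rho_1\ge\gamma_++(\sum c_l)^{1/2}\ge\rho_-$.

\emph{Case 2: $\gamma'\le\rho_+<\varrho(\gamma')$.} Take $(\rho_1,\gamma_1)=(\rho_+,\gamma')$, for which $h_{\rho_1,\gamma_1}\le h$. Since $\gamma'-b\le\rho_+$, the bracket in \eqref{eq:upper} increases on $0\le t\le1$. At $t=1$, the right-hand side equals $(\gamma'^2+\xi)J_{\rho_+,\gamma'}$. Hence $J\le J_{\rho_1,\gamma_1}$.

\emph{Case 3: $\rho_+<\gamma'$.} The bracket in \eqref{eq:upper} is at most $\rho_+(2t-t^2)+bt^2\le\rho_++b$. The other two terms add up to
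\[
b(2\gamma'\rho_+-\rho_+^2)+\gamma'\rho_+^2\le(b+\rho_+)\gamma'^2 .
\]
Thus $J\le b+\rho_+=J_{\rho_+,\rho_+}$. The hypothesis $J\ge2b$ now gives $b\le\rho_+<\gamma_+$. So $(\rho_1,\gamma_1)=(\rho_+,\rho_+)$ lies in the required set, and $h_{\rho_1,\gamma_1}=0\le h$.
\end{proof}

\end{document}
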